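# A Short Proof of the Ellison–Fudenberg Stability Conditions for 3×3 Games

Claude

*Autonomous unpublished manuscript*

We give a short proof of Ellison and Fudenberg's three conditions for the local stability of a totally mixed equilibrium of a 3×3 game under smoothed fictitious play with small payoff perturbations. The hypotheses and conclusions are theirs. The proof computes no eigenvalue and treats all three sources of instability at once. When the densities of indifferent players are finite and continuous, one matrix factorization also yields their formulas for the conditions in terms of payoffs, and their results on zero-sum and symmetric games. *Journal of Economic Literature* Classification Number: C72.

## 1. INTRODUCTION

This paper returns to the question of when two large populations with slightly heterogeneous preferences can learn to play a mixed equilibrium. In 2×2 games the answer turns on one sign, which separates games of conflict from games of coordination. For 3×3 games the answer is the main theorem of Ellison and Fudenberg [3, Proposition 3]. Provided that the rescaled linearization converges as the heterogeneity vanishes, three inequalities together imply stability, and the strict reversal of any one implies instability.

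Their proof expands a 4×4 characteristic determinant, solves the resulting quartic by nested square roots, and asks when those roots have positive real parts. Checking the instability claim in this way means following each violation through the radicals. To express the conditions in terms of payoffs, they then differentiate a triple integral and simplify sums of sixteen and twenty-four terms.

None of these calculations is needed. The linearized system is a uniform decay plus a matrix of responses to the other population. Squaring that matrix separates the populations, and shows that the three inequalities hold weakly exactly when its eigenvalues are imaginary. The matrix also has trace zero, so if some eigenvalue is not imaginary, then one has positive real part. There is no need to know which inequality failed.

The original proof of the theorem was already brief, and the larger saving in length comes in the passage to payoffs. Under a continuity assumption that is implicit in the calculations of [3], we write the derivative of the choice probabilities as a sum of three rank-one matrices, one for each pair of actions. The two long expansions then become a trace identity and the product rule for determinants.

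The tools we use are not new. The zero-trace argument is standard in the study of mixed equilibria; see Hopkins [7], and So and Ma [8] and the references there. Passing from a block off-diagonal matrix to the product of its blocks is familiar from work on bimatrix dynamics, such as Hofbauer and Sigmund [6] and Hofbauer and Hopkins [4]. The latter paper is the closest later work. It uses the same form of linearization to characterize the games that are stable under *every* smoothing, whereas the theorem proved here concerns a *given* distribution of perturbations. The symmetry and sign pattern of the derivative of the choice probabilities appear in Hofbauer and Sandholm [5], and Cotton [2] works with this derivative as a graph Laplacian weighted by densities of ties. Our contribution is to use these facts to remove the computations from [3]. We assume no result from any of these papers.

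## 2. THE MODEL

Let $G$ be a 3×3 game with a unique totally mixed Nash equilibrium $\sigma^*$. Write $U_i$ for player $i$'s payoff matrix, with rows indexed by his own actions. Each member of population $i$ has a type $\theta\in\mathbb R^3$ and receives an extra $\varepsilon\theta_j$ for playing action $j$. Types have a bounded, continuous, strictly positive density $f_i$. Define the choice probabilities

$$C_{ij}(u)=\operatorname{Prob}\{u_j+\theta_j>u_k+\theta_k\text{ for all }k\ne j\},\qquad u\in\mathbb R^3 .$$

Let $p_i$ be the belief about population $i$'s play held by its opponents. In logarithmic time, smoothed fictitious play is the system

$$\dot p_i=C_i(U_ip_{-i}/\varepsilon)-p_i,\qquad i=1,2.$$

Its steady states are the *equilibrium distributions*. A *purifying sequence* is a family of equilibrium distributions $\sigma^\varepsilon$ converging to $\sigma^*$ as $\varepsilon\to0$. We call it *stable* if $\sigma^\varepsilon$ is asymptotically stable for all small $\varepsilon$, and *unstable* if $\sigma^\varepsilon$ is unstable for all small $\varepsilon$.

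Take the first two components of $p_1$ and of $p_2$ as coordinates. Let $M_i^\varepsilon$ be the 2×2 derivative of $p_{-i}\mapsto C_i(U_ip_{-i}/\varepsilon)$ at $\sigma^\varepsilon$; as in [3], we take this derivative to exist. The linearized system has matrix

$$A^\varepsilon=-I+J(M_1^\varepsilon,M_2^\varepsilon),\qquad\text{where}\quad J(X,Y)=\begin{bmatrix}0&X\\Y&0\end{bmatrix}.$$

We use two textbook facts. First, a steady state is asymptotically stable if every eigenvalue of its linearization has negative real part, and unstable if some eigenvalue has positive real part [1, Chapter 13]. Second, the eigenvalues of a matrix vary continuously with its entries. Throughout, zero counts as an imaginary number.

## 3. 3×3 GAMES

Section 3.1 contains the entire proof of the main theorem. The later subsections express its conditions in terms of payoffs and consider two classes of games.

### 3.1. The General Result

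**PROPOSITION 1** (Ellison and Fudenberg). *Let $\{\sigma^\varepsilon\}$ be a purifying sequence for which the limits $M_i=\lim_{\varepsilon\to0}\varepsilon M_i^\varepsilon$, $i=1,2$, exist. If*

(1) $\operatorname{Tr}(M_1M_2)<0$,

(2) $\operatorname{Tr}(M_1M_2)^2>4\operatorname{Det}(M_1M_2)$,

(3) $\operatorname{Det}(M_1)\operatorname{Det}(M_2)>0$,

*then the sequence is stable. If at least one of these inequalities is strictly reversed, then it is unstable.*

*Proof.* We first show that for any real 2×2 matrices $X$ and $Y$,

$$\text{all eigenvalues of }J(X,Y)\text{ are imaginary}\iff (X,Y)\text{ satisfies (1)–(3) weakly.}\tag{$*$}$$

The left side says that all eigenvalues of

$$J(X,Y)^2=\begin{bmatrix}XY&0\\0&YX\end{bmatrix}$$

are real and nonpositive. The two blocks have the same trace and determinant, and hence the same two eigenvalues. These are real exactly when (2) holds weakly. Two real numbers are both nonpositive exactly when their sum is nonpositive and their product is nonnegative, and these are the weak forms of (1) and (3). This proves $(*)$.

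Suppose that (1)–(3) hold. Being strict, they hold for $(\varepsilon M_1^\varepsilon,\varepsilon M_2^\varepsilon)$ when $\varepsilon$ is small. By $(*)$, all eigenvalues of $\varepsilon(A^\varepsilon+I)$ are then imaginary. So all eigenvalues of $A^\varepsilon$ have real part $-1$, and the sequence is stable.

Suppose that an inequality is strictly reversed. By $(*)$, some eigenvalue of $J(M_1,M_2)$ has nonzero real part. This matrix has trace zero, so some eigenvalue has positive real part. Since $\varepsilon A^\varepsilon\to J(M_1,M_2)$, the same is true of $A^\varepsilon$ for all small $\varepsilon$, and the sequence is unstable. ■

*Remark.* Since no polynomial is solved, the argument extends to $n\times n$ games whenever the limits $M_i$ exist. In any dimension $XY$ and $YX$ have the same eigenvalues. The sequence is therefore unstable if $M_1M_2$ has an eigenvalue outside $(-\infty,0]$. It is stable if the eigenvalues of $M_1M_2$ are negative and distinct, because a simple real eigenvalue stays real under small real perturbations.

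### 3.2. The Conditions in Terms of Payoffs

We drop the player index for the moment. At payoff vector $u$, the density of players who are indifferent between actions 1 and 2, and prefer both to action 3, is

$$h_3(u)=\int_{-\infty}^{\infty}\int_{-\infty}^{y}f(y-u_1,\,y-u_2,\,y'-u_3)\,dy'\,dy>0 .$$

Define $h_1$ and $h_2$ in the same way, with the subscript naming the action left out of the tie. From now on we assume the following.

(R) *In each population the functions $h_1,h_2,h_3$ are finite and continuous.*

This makes explicit the regularity used in [3, Section 4.2] to differentiate and take limits under the integral sign. It played no part in Proposition 1. By dominated convergence, (R) holds if the shocks to different actions are independent with bounded continuous densities. It also holds if $f(\theta)\le K(1+|\theta|)^{-3}$ for some $K$.

Both $C$ and the $h_l$ depend on $u$ only through $v=(u_1-u_3,\,u_2-u_3)^\top$. Write $\phi(v)$ for the first two choice probabilities, and set

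$$c_1=\begin{bmatrix}0\\1\end{bmatrix},\qquad c_2=\begin{bmatrix}1\\0\end{bmatrix},\qquad c_3=\begin{bmatrix}1\\-1\end{bmatrix}.$$

**LEMMA 1.** *Under (R), $\phi$ is continuously differentiable, and its derivative is the positive definite matrix*

$$H=\begin{bmatrix}h_2+h_3&-h_3\\-h_3&h_1+h_3\end{bmatrix}=\sum_{l=1}^3h_l\,c_lc_l^\top .$$

*Proof.* Let $\{j,k,l\}=\{1,2,3\}$, and let $e_k$ be the $k$th unit vector of $\mathbb R^3$. Sort the players who choose $j$ by the margin $s$ by which they prefer $j$ to $k$. Fubini's theorem gives

$$C_j(u)=\int_0^\infty h_l(u+se_k)\,ds .$$

Raising $u_k$ by $r$ amounts to moving the lower limit to $r$, so $\partial C_j/\partial u_k=-h_l(u)$. The diagonal entries follow because the probabilities sum to one. Finally, $H$ is positive definite because the $h_l$ are positive and the $c_l$ span $\mathbb R^2$. ■

Now restore the player index. Let $E$ be the 3×2 matrix with columns $e_1-e_3$ and $e_2-e_3$, and put $B_i=E^\top U_iE$. A belief with coordinates $z$ is $p_{-i}=e_3+Ez$, and it gives population $i$ the payoff differences $v_i=E^\top U_ip_{-i}/\varepsilon$. Let $v_i^\varepsilon$ be their value at $\sigma^\varepsilon$. The chain rule gives

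$$\varepsilon M_i^\varepsilon=H_i(v_i^\varepsilon)\,B_i. \tag{4}$$

Lemma 2 in the Appendix shows that $v_i^\varepsilon$ converges to a point $v_i^*$ determined by $f_i$ and $\sigma_i^*$. We write $h_l^i$ for population $i$'s tie densities at that point.

Let $G_{jk}$ be the 2×2 game that remains after deleting player 1's action $j$ and player 2's action $k$. Let $\Delta_i(G_{jk})$ be the sum of player $i$'s diagonal payoffs in this game minus the sum of his off-diagonal payoffs. The vectors $Ec_1,Ec_2,Ec_3$ are $e_2-e_3$, $e_1-e_3$, $e_1-e_2$, so

$$\Delta_1(G_{jk})=c_j^\top B_1c_k,\qquad \Delta_2(G_{jk})=c_k^\top B_2c_j. \tag{5}$$

**PROPOSITION 2.** *Under (R), the limits $M_i$ exist and equal $H_i(v_i^*)B_i$ for every purifying sequence. Moreover,*

$$\operatorname{Tr}(M_1M_2)=\sum_{j,k=1}^3h_j^1h_k^2\,\Delta_1(G_{jk})\,\Delta_2(G_{jk}),$$

$$\operatorname{Det}(M_i)=(h_1^ih_2^i+h_1^ih_3^i+h_2^ih_3^i)\,\bigl(\Delta_i(G_{33})\Delta_i(G_{22})-\Delta_i(G_{32})\Delta_i(G_{23})\bigr).$$

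*Proof.* Take limits in (4) to get $M_i=H_i(v_i^*)B_i$. By Lemma 1,

$$\operatorname{Tr}(M_1M_2)=\sum_{j,k}h_j^1h_k^2\operatorname{Tr}(c_jc_j^\top B_1c_kc_k^\top B_2)=\sum_{j,k}h_j^1h_k^2\,(c_j^\top B_1c_k)(c_k^\top B_2c_j),$$

which is the first formula, by (5).

In the second formula, the first factor is $\operatorname{Det}H_i(v_i^*)$. By (5), the second factor is $\operatorname{Det}(N^\top B_iN)$, where $N$ has columns $c_3$ and $c_2$. This equals $\operatorname{Det}B_i$, since $\operatorname{Det}N=1$. ■

These are the formulas behind the interpretation given in [3]. Condition (1) asks that the 2×2 restrictions of $G$ be, on a weighted average, games of conflict ($\Delta_1\Delta_2<0$). Condition (3) depends on the payoffs alone.

### 3.3. Zero-Sum Games

Proposition 8 of [3] establishes stability in generic zero-sum games for small $\varepsilon$. It is now known that neither restriction is needed, and that stability is global [4, 5]. We record the standard local argument, which is immediate from (4).

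**PROPOSITION 3.** *Under (R), if $G$ is zero-sum, then for every $\varepsilon>0$ each equilibrium distribution is asymptotically stable.*

*Proof.* Here $B_2=-B_1^\top$, so $S=J(B_1,B_2)$ is skew-symmetric. By (4), $\varepsilon(A^\varepsilon+I)=DS$, where $D=\operatorname{diag}(H_1(v_1^\varepsilon),H_2(v_2^\varepsilon))$ is positive definite. This product is similar to the skew-symmetric matrix $D^{1/2}SD^{1/2}$, so its eigenvalues are imaginary. Hence every eigenvalue of $A^\varepsilon$ has real part $-1$. ■

### 3.4. Symmetric Games

The instability result for symmetric games [3, Proposition 9] also follows without comparing the inequalities to one another.

**PROPOSITION 4.** *Assume (R), $U_1=U_2$, and $f_1=f_2$. If $\sum_jh_j^1\Delta_1(G_{jj})\ne0$, then every purifying sequence for $\sigma^*$ is unstable.*

*Proof.* Since $\sigma^*$ is the only totally mixed equilibrium, it is symmetric. Hence $v_1^*=v_2^*$, and $M_1$ and $M_2$ are the same matrix $M$. By Lemma 1 and (5),

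$$\operatorname{Tr}M=\sum_jh_j^1\Delta_1(G_{jj})\ne0,$$

so $M$ has an eigenvalue that is not imaginary. It is also an eigenvalue of $J(M,M)$, which maps $(w,w)$ to $(Mw,Mw)$. By $(*)$ one of (1)–(3) is strictly reversed, and Proposition 1 applies. ■

## 4. CONCLUSION

The three conditions of Ellison and Fudenberg have a single role. They keep the eigenvalues of the interaction between the populations on the imaginary axis, so that the averaging of past play pulls beliefs back to equilibrium. If one is strictly reversed, the zero trace forces a direction of growth at a rate of order $1/\varepsilon$, which averaging cannot offset.

Like the original, Proposition 1 is local. It also leaves open the boundary cases, in which all three inequalities hold weakly and at least one holds with equality.

## APPENDIX

**LEMMA 2.** *Under (R), along any purifying sequence $v_i^\varepsilon$ converges to the unique solution $v_i^*$ of $\phi_i(v)=(\sigma_{i1}^*,\sigma_{i2}^*)^\top$.*

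*Proof.* The equilibrium condition gives $\phi_i(v_i^\varepsilon)=(\sigma_{i1}^\varepsilon,\sigma_{i2}^\varepsilon)^\top$. The $v_i^\varepsilon$ remain bounded as $\varepsilon\to0$. Otherwise, along a subsequence, the payoff advantage of one fixed action over another would tend to infinity. The probability of the latter action would then tend to zero, although $\sigma^*$ is totally mixed.

By continuity, every limit point of $v_i^\varepsilon$ solves the stated equation. There is at most one solution, since for $w\ne0$ Lemma 1 gives

$$w^\top\bigl(\phi_i(v+w)-\phi_i(v)\bigr)=\int_0^1w^\top H_i(v+sw)\,w\,ds>0 .$$

Hence $v_i^\varepsilon$ converges to that solution. ■
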